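# Sharp Separation between Fixed-Kernel and Feature-Learning Probability Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Domingo-Enrich and Mroueh showed that the feature-learning ($\mathcal F_1$) integral probability metric (IPM) between two distributions on $\mathbb S^{d-1}$ can be exponentially larger than its fixed-kernel ($\mathcal F_2$) counterpart. We determine the largest possible separation for ReLU networks. For all $d\ge3$ and $0<\varepsilon\le1$, the smallest $\mathcal F_2$ IPM compatible with an $\mathcal F_1$ IPM of $\varepsilon$ is, up to absolute constant factors,
$$\frac{\varepsilon}{\sqrt d\,\min\{d,1/\varepsilon\}^{5/4}}\exp\Big(-\frac12\int_0^{\beta/\varepsilon}\arctan\frac{d-1}{s}\,ds\Big),$$
where $\beta=0.2801\ldots$ is Bernstein's constant. In particular, the $\mathcal F_2$ IPM can be exponentially small in $d$ if and only if $\varepsilon=O(1/d)$. For $d\geq5$, rotations of the same pairs achieve the same exponential factor against every continuous kernel. We also find, up to constant factors, the $\mathcal F_2$ norm needed to approximate one neuron uniformly.

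## 1 Introduction

A generative model is trained to match the data as seen by a class of discriminators. These may use fixed features, as in a maximum mean discrepancy (MMD), or learned features, as in a neural network. Learned features tend to produce better samples (Li et al., 2017).

Domingo-Enrich and Mroueh (2021) proposed an explanation in terms of the spaces $\mathcal F_1$ and $\mathcal F_2$ of Bach (2017). Their main theorem takes the positive and negative parts of a Legendre harmonic of degree $k$. For this pair, the $\mathcal F_1$ IPM is $\sqrt{N_k}$ times the $\mathcal F_2$ IPM, where $N_k$ is the dimension of the space of spherical harmonics of degree $k$.

A large ratio is informative only if the $\mathcal F_1$ IPM is itself large enough to be detected. We therefore ask how small the fixed-kernel metric can be when the feature-learning metric is at least $\varepsilon$. We answer this for the ReLU activation:

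(i) We determine the optimal trade-off between the two IPMs up to absolute constants, for every $d\ge3$ and every $\varepsilon$ (Theorem 1). At $\varepsilon=1/d$, the ratio improves from $e^{O(\sqrt d\log d)}$ for Legendre pairs to $e^{(0.2006\ldots+o(1))d}$, and no pair does better.

(ii) We show that no other fixed kernel improves on the exponential factor (Theorem 2).

(iii) We determine the $\mathcal F_2$ norm needed to approximate a single neuron uniformly, again up to absolute constants (Theorem 3).

## 2 Related work

The closest results are Theorem 2 of Domingo-Enrich and Mroueh (2021) and its Euclidean analogue by Domingo-Enrich (2022). The latter constructs distributions on $\mathbb R^d$ with two-layer gap $\Omega(1/(d\log d))$ and MMD $O(d\,e^{-(\sqrt d-1)^2/16})$, for a ReLU kernel with Gaussian biases. Both works analyze particular pairs and do not address optimality. Sections 4 and 5 give quantitative comparisons.

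In fixed dimension, a lower bound of order $\varepsilon^{(d+1)/2}$ on the $\mathcal F_2$ IPM follows from Lipschitz continuity, as in Vitale's (1985) comparison of metrics on convex bodies. Niles-Weed and Shkrob (2026) and Zighem (2026) study optimal exponents for the related sliced Wasserstein distances. Our concern is the joint dependence on dimension and accuracy.

On the approximation side, Bach (2017) gives rates in $\mathcal F_2$ with dimension-dependent constants. Goel et al. (2017) use polynomials to approximate a ReLU within $\varepsilon$ with norm $2^{O(1/\varepsilon)}$ for a multinomial kernel. Yehudai and Shamir (2019) and Wu and Long (2022) prove $L^2$ lower bounds for fixed features. Chen, Long and Wu (2023) compare $L^\infty$ and $L^2$ norms on kernel balls through a duality with approximation, and we use a duality of the same kind. Dogariu and Bruna (2026) separate Barron and kernel transport metrics.

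Several of our tools are classical. The approximation of $|u|$ by entire functions goes back to Bernstein (1914, 1938); see Lubinsky (2007). The substitution $t=\tanh u$ is standard in sinc approximation (Stenger, 1993). After this substitution, the Fourier transform maps Jacobi polynomials to continuous Hahn polynomials, as Koelink (1996) showed by extending an idea of Bateman. Lemma 2 is an instance of that correspondence. Daniely, Linial and Shalev-Shwartz (2014) averaged arbitrary kernels over rotations to obtain lower bounds, as we do in Section 5.

## 3 Framework

### 3.1 Notation

Throughout, $d\ge3$, $n=d-1$, $\sigma(t)=(t)_+$, and $\tau$ is the uniform probability measure on $\mathbb S^{d-1}$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive **absolute** constants. Unsubscripted $c$ and $C$ denote such constants. The Fourier transform is $\hat h(\xi)=\int h(u)e^{-i\xi u}du$, and likewise for measures. For $s,\omega>0$ we put
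$$I(s)=\frac14\log(1+s^2)+\frac s2\arctan\frac1s,\qquad \Phi_d(\omega)=nI(\omega/n)=\frac12\int_0^\omega\arctan\frac ns\,ds .$$

### 3.2 Two-layer network spaces and their IPMs

Write $\sigma_\theta(x)=\sigma(\langle\theta,x\rangle)$ for $\theta,x\in\mathbb S^{d-1}$. The space $\mathcal F_1$ consists of the functions $\int\sigma_\theta\,d\gamma(\theta)$, normed by the least possible $\|\gamma\|_{\rm TV}$. The space $\mathcal F_2$ consists of the functions $\int\sigma_\theta\,h(\theta)\,d\tau(\theta)$, normed by the least possible $\|h\|_{L^2(\tau)}$. By duality, the IPMs of their unit balls are
$$d_{\mathcal F_1}(\mu,\nu)=\max_\theta\Big|\int\sigma_\theta\,d(\mu-\nu)\Big|,\qquad d^2_{\mathcal F_2}(\mu,\nu)=\int\Big(\int\sigma_\theta\,d(\mu-\nu)\Big)^2d\tau(\theta).$$

For a continuous positive semidefinite kernel $K$, let $\mathrm{MMD}_K^2(\mu,\nu)=\iint K\,d(\mu-\nu)\,d(\mu-\nu)$ and $\operatorname{tr}K=\int K(x,x)\,d\tau(x)$. The $\mathcal F_2$ IPM is the MMD of the ReLU kernel $\int\sigma_\theta(x)\sigma_\theta(y)\,d\tau(\theta)$, whose trace is $1/(2d)$.

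## 4 Sharp separation between the $\mathcal F_1$ and $\mathcal F_2$ IPMs

The $\mathcal F_1$ IPM takes values in $[0,1]$. For $0<\varepsilon\le1$, define
$$D_d(\varepsilon)=\inf\big\{d_{\mathcal F_2}(\mu,\nu):\ \mu,\nu\in\mathcal P(\mathbb S^{d-1}),\ d_{\mathcal F_1}(\mu,\nu)\ge\varepsilon\big\}.$$
Replacing $\mu$ by a mixture of $\mu$ and $\nu$ scales both metrics equally. Hence $\varepsilon/D_d(\varepsilon)$ is the supremum of $d_{\mathcal F_1}/d_{\mathcal F_2}$ over pairs with $d_{\mathcal F_1}\ge\varepsilon$.

**Bernstein's constant.** Let
$$\beta=\inf_G\ \sup_{u\in\mathbb R}\big||u|-G(u)\big|,$$
where $G$ ranges over entire functions of exponential type at most 1. Bernstein proved that the best approximation of $|t|$ on $[-1,1]$ by polynomials of degree $k$ has error asymptotic to $\beta/k$. Its value is $\beta=0.280169\ldots$ (Varga and Carpenter, 1985). Our distributions come from the solution of the dual problem.

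**Proposition 1.** *The infimum is attained by an even function $G$, real on $\mathbb R$, with $|G(z)-z|\lesssim e^{|\operatorname{Im}z|}$ for $\operatorname{Re}z\ge-1$. There is also an even signed measure $\zeta$ on $\mathbb R$ with $\|\zeta\|_{\rm TV}=1$ such that:*

*(a) $\hat\zeta=0$ on $[-1,1]$, and $|\hat\zeta(\xi)|\lesssim(|\xi|-1)/|\xi|$ for $|\xi|>1$.*

*(b) If $\psi\in C^2[0,\infty)$ and $\psi,\psi',\psi''$ are bounded, then for all $y>0$,*
$$\Big|\int y\,\psi(|u|/y)\,d\zeta(u)-\beta\psi'(0)\Big|\lesssim\|\psi''\|_\infty/y .$$

**The pair $\mu_\omega$ and $\nu_\omega$.** For $\omega\ge1$, let $\zeta_\omega$ be the image of $2\zeta$ under $u\mapsto u/\omega$. It has mass 0 and total variation 2, so its positive and negative parts are probability measures. We define $\mu_\omega$ as the law of
$$x=(\tanh u)\,e_d+(\cosh u)^{-1}x',$$
where $u$ follows the positive part and $x'$ is independent and uniform on the unit sphere of $e_d^\perp$. We define $\nu_\omega$ in the same way from the negative part.

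The results of this section are proved in Appendix B.

**Theorem 1.** *For all $d\ge3$ and $0<\varepsilon\le1$,*
$$D_d(\varepsilon)\asymp\frac{\varepsilon}{\sqrt d\,\min\{d,1/\varepsilon\}^{5/4}}\;e^{-\Phi_d(\beta/\varepsilon)}.$$
*When $\varepsilon$ is below an absolute constant, one of the pairs $(\mu_\omega,\nu_\omega)$ achieves the upper bound.*

The expansions $I(s)=\pi s/4+O(s^2)$ and $I(s)=\frac12\log(es)+O(s^{-2})$ give three regimes:

- If $\varepsilon\ge d^{-1/2}$, then $D_d(\varepsilon)\asymp d^{-1/2}\varepsilon^{9/4}e^{-\pi\beta/(4\varepsilon)}$.
- If $\varepsilon=a/d$ with $a$ fixed, then $\log D_d(\varepsilon)=-I(\beta/a)\,d+O_a(\log d)$.
- If $\varepsilon\le d^{-3/2}$, then $D_d(\varepsilon)\asymp d^{-7/4}\,\varepsilon\,\big((d-1)\varepsilon/(e\beta)\big)^{(d-1)/2}$.

Thus $D_d(\varepsilon_d)=e^{-\Omega(d)}$ exactly when $\varepsilon_d=O(1/d)$. A constant $\mathcal F_1$ IPM forces an $\mathcal F_2$ IPM of order at least $d^{-1/2}$. Domingo-Enrich and Mroueh (2021) informally describe their separation as a constant $\mathcal F_1$ IPM against an exponentially small $\mathcal F_2$ IPM. Their theorem does not assert this, and for the ReLU no pair on the unit sphere has this property.

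To compare with their construction, we bound its $\mathcal F_1$ IPM.

**Proposition 2.** *The Legendre pair of degree $k\ge2$ satisfies $d_{\mathcal F_1}\lesssim\sqrt d/(k(k+d))$.*

We have $N_k\le d^k$, and $N_k=O(k^{d-2})$ for fixed $d$. The largest ratios $d_{\mathcal F_1}/d_{\mathcal F_2}$ subject to $d_{\mathcal F_1}\ge\varepsilon$ therefore compare as follows.

| Regime | Legendre pairs | Optimum (Theorem 1) |
|---|---|---|
| $\varepsilon=d^{-1/2}$ | $d^{O(1)}$ | $e^{(\pi\beta/4+o(1))\sqrt d}$ |
| $\varepsilon=1/d$ | $e^{O(\sqrt d\log d)}$ | $e^{(I(\beta)+o(1))d}$, with $I(\beta)=0.2006\ldots$ |
| $d$ fixed, $\varepsilon\to0$ | $O(\varepsilon^{-(d-2)/4})$ | $\Theta(\varepsilon^{-(d-1)/2})$ |

The proof works in the coordinate $u=\operatorname{artanh}x_d$. There a norm close to that of $\mathcal F_2$ becomes translation invariant, and frequency $\omega$ costs about $e^{\Phi_d(\omega)}$. The kink of the ReLU is unchanged to first order, so resolving it to accuracy $\varepsilon/2$ requires frequency $\beta/\varepsilon$. The linear vanishing of $\hat\zeta$ at $\pm1$ makes the polynomial factors match as well.

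## 5 Separation from arbitrary kernels

The same pairs are hard for every fixed kernel. Let $U$ be a uniformly random orthogonal matrix. Rotating a pair by $U$ preserves its $\mathcal F_1$ IPM.

**Theorem 2.** *For $d\ge5$ and $0<\varepsilon\le1$, there are $\mu,\nu\in\mathcal P(\mathbb S^{d-1})$ with $d_{\mathcal F_1}(\mu,\nu)\ge\varepsilon$ such that, for every continuous positive semidefinite kernel $K$,*
$$\big(\mathbb E\,\mathrm{MMD}^2_K(U_\#\mu,U_\#\nu)\big)^{1/2}\lesssim\frac{\sqrt{\operatorname{tr}K}}{\varepsilon\min\{d,1/\varepsilon\}^2}\;e^{-\Phi_d(\beta/\varepsilon)}.$$

By Theorem 1, the right-hand side is at most $C\varepsilon^{-2}\sqrt{2d\operatorname{tr}K}\,D_d(\varepsilon)$. So no kernel of the same trace improves on the worst case of the ReLU kernel by more than a factor $C\varepsilon^{-2}$.

For rotation-invariant kernels the expectation is unnecessary. The kernel of Domingo-Enrich (2022) is rotation invariant and has trace at most 1 on the unit sphere. In that setting, Theorem 2 gives a single-neuron gap of $1/d$ with MMD $O(e^{-d/5})$. This improves both bounds quoted in Section 2.

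## 6 The $\mathcal F_2$ cost of a single neuron

For every $f\in\mathcal F_2$, every $\theta$ and every pair $\mu,\nu$,
$$\Big|\int\sigma_\theta\,d(\mu-\nu)\Big|\le2\|\sigma_\theta-f\|_\infty+\|f\|_{\mathcal F_2}\,d_{\mathcal F_2}(\mu,\nu).\tag{1}$$
Our constructions make this inequality nearly tight, so they also solve the approximation problem.

**Theorem 3.** *There is an absolute $\eta_0>0$ such that for $d\ge5$ and $0<\eta\le\eta_0$,*
$$\inf\{\|f\|_{\mathcal F_2}:\|f-\sigma_\theta\|_\infty\le\eta\}\asymp\sqrt d\,\min\{d,1/\eta\}^{1/4}\,e^{\Phi_d(\beta/(2\eta))}.$$

Theorems 2 and 3 are proved in Appendix C.

## 7 Conclusions and discussion

For ReLU discriminators on the sphere, the largest advantage of feature learning is governed by $\Phi_d(\beta/\varepsilon)$, and changing the kernel does not reduce this exponent. The optimal pairs oscillate in a single coordinate and concentrate in a band of width about $\varepsilon$ around the kink of one neuron. We have not determined the corresponding trade-off for Stein discrepancies or for higher powers of the ReLU.

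## A Preliminaries on Legendre polynomials and their Fourier transforms

Under $\tau$, the coordinate $x_d$ has density $\rho(t)=\rho_0(1-t^2)^{(d-3)/2}$ with $\rho_0\asymp\sqrt d$. Let $P_k$ be the orthogonal polynomials for $\rho$ with $P_k(1)=1$. Put
$$\mathcal Lf=(1-t^2)f''-(d-1)tf'=\rho^{-1}\big((1-t^2)\rho f'\big)',\qquad \Lambda_k=k(k+d-2),$$
and, for $k\ge1$,
$$c_k=\frac1k+\frac1{k+d-2}\asymp\frac1k .$$
We use the Funk–Hecke formula and the following standard identities (Atkinson and Han, 2012, Ch. 2), in which $(a)_j$ is the rising factorial:
$$\int P_k^2\rho=\frac1{N_k},\quad N_k=\frac{2k+d-2}{d-2}\,\frac{(d-2)_k}{k!},\quad P_{2j}(0)=(-1)^j\frac{(1/2)_j}{(n/2)_j},\quad \mathcal LP_k=-\Lambda_kP_k,$$
$$c_k(1-t^2)P_k'=P_{k-1}-P_{k+1}.\tag{2}$$

Let $\lambda_k=\int\sigma P_k\rho$ and $b_k=N_k\lambda_k^2$. The ReLU kernel equals $\sum_kb_kP_k(\langle x,y\rangle)$. The Legendre coefficients of a function $f$ on $[-1,1]$ are $a_k=N_k\int fP_k\rho$.

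**Lemma 1.**

*(a) Let $\mu,\nu$ be invariant under the orthogonal maps fixing $e_d$, and let $m_k=\int P_k(x_d)\,d(\mu-\nu)$. If $K(x,y)=\sum\alpha_kP_k(\langle x,y\rangle)$ with summable $\alpha_k\ge0$, then $\mathrm{MMD}_K^2(\mu,\nu)=\sum\alpha_km_k^2$.*

*(b) Let $f$ be continuous, with $a_k=0$ whenever $b_k=0$. Then $\|f(x_d)\|_{\mathcal F_2}^2\le\sum_{b_k\ne0}a_k^2/b_k$.*

*(c) We have $b_0\asymp b_1\asymp1/d$, and $b_k\asymp\sqrt d\,\Lambda_k^{-3/2}c_k$ for even $k\ge2$.*

*Proof.* (a) Averaging $x\mapsto P_k(\langle x,y\rangle)$ over the maps fixing $e_d$ gives an invariant harmonic of degree $k$. Its value at $e_d$ shows that it equals $P_k(x_d)P_k(y_d)$. Integrate and sum over $k$.

(b) Suppose the sum is finite. It is then the squared $L^2(\tau)$ norm of $h(\theta)=\sum(a_k/\lambda_k)P_k(\theta_d)$. By Funk–Hecke, $\int\sigma_\theta(x)h(\theta)\,d\tau(\theta)=f(x_d)$.

(c) Direct integration gives $\lambda_0=\rho_0/n$ and $\lambda_1=1/(2d)$. As distributions, $((1-t^2)\rho\sigma')'=\rho_0\delta_0-n\sigma\rho$. Pairing with $P_k$ yields
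$$\lambda_k=-\frac{\rho_0P_k(0)}{(k-1)(k+d-1)},\qquad k\ge2.\tag{3}$$
For $k=2j\geq2$, the estimate $\Gamma(s+\frac12)/\Gamma(s)\asymp\sqrt s$, valid for $s\ge\frac12$, gives
$$N_kP_k(0)^2=\frac{2k+d-2}{d-2}\,\frac{((d-2)/2)_j}{((d-1)/2)_j}\,\frac{(1/2)_j}{j!}\asymp\sqrt{\frac{k+d}{kd}}.$$
Combining this with (3) proves the claim. ∎

Define the weight
$$w(\xi)=\frac{|\Gamma(n/2+i\xi/2)|^2}{\Gamma(n/2)^2\,|\Gamma(1+i\xi/2)|^2}=\prod_{j\ge0}\frac{1+\xi^2/(2+2j)^2}{1+\xi^2/(n+2j)^2}\ \ge1 .\tag{4}$$
Let $H\subset L^2(\mathbb R)$ be the complex Hilbert space with norm $\|h\|_H^2=\frac1{4\pi}\int|\hat h|^2w$. Let $\varphi_k=(P_k\circ\tanh)'$. These are Schwartz functions, and $\varphi_0=0$. Substituting $t=\tanh u$ in (2) and differentiating gives
$$i\xi\,c_k\hat\varphi_k=\hat\varphi_{k-1}-\hat\varphi_{k+1},\qquad k\ge1.\tag{5}$$

**Lemma 2.** *The functions $\sqrt{c_k}\,\varphi_k$, $k\ge1$, form an orthonormal basis of $H$. If $f\in C^1(-1,1)$ is real and bounded, and $(f\circ\tanh)'\in H$, then*
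$$\sum_{k\ge1}a_k^2/c_k=\|(f\circ\tanh)'\|_H^2 .$$

*Proof.* We use the following facts about symmetric continuous Hahn polynomials (Askey and Wilson, 1982; Koekoek et al., 2010, §9.4). The weight $|\Gamma(n/2+ix)\Gamma(1+ix)|^2$ on $\mathbb R$ has mass $\pi n\Gamma(n/2)^2/(2d)$. Its monic orthogonal polynomials satisfy $xp_j=p_{j+1}+\gamma_jp_{j-1}$, with $p_{-1}=0$ and, for $j\geq1$,
$$\gamma_j=\frac{j(j+1)(j+d-2)(j+d-1)}{4(2j+d-2)(2j+d)}=\frac1{4c_jc_{j+1}}.$$
In particular, the squared norm of $p_j$ is $\gamma_1\cdots\gamma_j$ times the mass.

We have $\hat\varphi_1(\xi)=\pi\xi/\sinh(\pi\xi/2)=2|\Gamma(1+i\xi/2)|^2$. Thus $|\hat\varphi_1|^2w$ is a multiple of the Hahn weight at $x=\xi/2$, and $\|\varphi_1\|_H^2=n/d=1/c_1$. Induction in (5) gives
$$\hat\varphi_{j+1}(\xi)=(-2i)^jc_1\cdots c_j\;p_j(\xi/2)\,\hat\varphi_1(\xi).$$
So the $\varphi_k$ are orthogonal, and
$$\|\varphi_{j+1}\|_H^2=4^j(c_1\cdots c_j)^2\gamma_1\cdots\gamma_j/c_1=1/c_{j+1}.$$
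They are complete because polynomials are dense in $L^2$ of an exponentially decaying weight.

Now expand $(f\circ\tanh)'=\sum\tilde a_k\varphi_k$ in $H$. The series also converges in $L^2(\mathbb R)$, since $w\ge1$. For $g=f$ and for $g=P_j$, integration by parts gives
$$\rho_0\int(g\circ\tanh)'\,\varphi_k\,(\cosh u)^{3-d}\,du=\int(1-t^2)g'P_k'\rho\,dt=\Lambda_k\int gP_k\rho\,dt.$$
Hence $\tilde a_k=a_k$, and Parseval's identity finishes the proof. ∎

For a frequency $\omega>0$ we write from now on
$$\ell=\min\{\omega,n\},\qquad L=\omega/\ell\ge1,\qquad\Lambda=\omega(\omega+d)\asymp d\omega^2/\ell .$$
Note that $\arctan(n/\omega)\le\pi/(2L)$.

**Lemma 3.** *Let $\omega\ge1$.*

*(a) We have $w(\omega)\asymp e^{2\Phi_d(\omega)}/(\omega L)$.*

*(b) If $p\ge4$, or if $p=2$ and $d\ge5$, then*
$$\int_\omega^\infty\frac{(\xi-\omega)^2}{\xi^p\,w(\xi)}\,d\xi\lesssim\frac{L^3}{\omega^p\,w(\omega)}.$$

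*(c) If $d\ge5$, then*
$$\int_0^\infty\frac{e^{-2(\xi-\omega)_+/L}}{(1+\xi)^2}\,w(\xi)\,d\xi\lesssim\frac{L\,w(\omega)}{\omega^2}.$$

*Proof.* (a) Stirling's formula $|\Gamma(z)|\asymp|z^{z-1/2}e^{-z}|$ holds uniformly for $\operatorname{Re}z\ge1$. It gives
$$w(\omega)\asymp(1+\omega^2/n^2)^{(n-1)/2}e^{-\omega\arctan(\omega/n)}\cdot e^{\pi\omega/2}/\omega .$$
This is the claim, since $(1+\omega^2/n^2)^{1/2}\asymp L$.

For (b) and (c), let $r=\min\{\lfloor n/2\rfloor-1,\lfloor\omega\rfloor\}$. Then $r+1\ge\ell/3$, and $r\ge1$ if $d\ge5$. Since $2r+2\le n$, formula (4) shows that
$$w(\xi)\Big/\prod_{j=1}^r(4j^2+\xi^2)\quad\text{is nondecreasing on }[0,\infty).\tag{6}$$
Also, $4j^2+\omega^2\le5\omega^2$ for $j\le r$.

(b) By (6), $w(\omega+s)\ge w(\omega)(1+s/(5\omega))^{2r}$ for $s\ge0$. With $q=2r+p\ge4$, the integral is at most
$$\frac1{\omega^pw(\omega)}\int_0^\infty\frac{s^2\,ds}{(1+s/(5\omega))^{q}}=\frac1{\omega^pw(\omega)}\cdot\frac{2(5\omega)^3}{(q-1)(q-2)(q-3)}.$$
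Now use $q-3\ge q/4\gtrsim\ell$.

(c) For $\xi\le\omega$, apply (6) and bound the ratios $(4j^2+\xi^2)/(4j^2+\omega^2)$. The first is $\lesssim(1+\xi)^2/\omega^2$. Each of the others is at most $e^{-(\omega-\xi)/(5\omega)}$. Since this last quantity is at least $e^{-1/5}$, we may replace the number $r-1$ of such factors by $r+1\geq\ell/3$. This gives
$$w(\xi)\lesssim w(\omega)\,\frac{(1+\xi)^2}{\omega^2}\,e^{-(\omega-\xi)/(15L)},$$
which handles $[0,\omega]$.

For $\xi\ge\omega$, put $v(s)=2\xi/(s^2+\xi^2)$, a decreasing function of $s\ge0$. By (4),
$$(\log w)'(\xi)=\sum_{j\ge0}\big(v(2+2j)-v(n+2j)\big)\le\frac12\int_0^nv=\arctan\frac n\xi\le\frac\pi{2L}.$$
Thus $w(\xi)\le w(\omega)e^{\pi(\xi-\omega)/(2L)}$. As $\pi/2<2$, this handles $[\omega,\infty)$. ∎

## B Proofs of Section 4

### B.1 Bernstein's problem and its dual

*Proof of Proposition 1.* Let $\mathcal E$ be the space of entire functions of type at most 1 that are real and bounded on $\mathbb R$. Every $h\in\mathcal E$ has spectrum in $[-1,1]$ and satisfies $\|h'\|_\infty\le\|h\|_\infty$ and $|h(z)|\le\|h\|_\infty e^{|\operatorname{Im}z|}$. These are the Paley–Wiener, Bernstein and Phragmén–Lindelöf theorems (Boas, 1954).

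**The function $G$.** Choose a real even $\kappa$ such that $\hat\kappa$ is smooth and equals $-1/\xi^2$ for $|\xi|\ge1$. Since $\hat\kappa$ and $\hat\kappa''$ are integrable, $\kappa$ is continuous and $|\kappa(u)|\lesssim(1+u^2)^{-1}$.

Put $G_0=|u|-2\kappa$. The transform of $G_0''$ is $2+2\xi^2\hat\kappa$, which is smooth and supported in $[-1,1]$. So $G_0$ is entire of type at most 1, and $G_0'$ is bounded on $\mathbb R$. It follows that $\beta$ is the uniform distance from $2\kappa$ to $\mathcal E$.

By Montel's theorem this distance is attained. After symmetrizing, we obtain an even minimizer $G\in G_0+\mathcal E$. Then $G'\in\mathcal E$, and integrating $G'$ along vertical segments gives the stated bound on $G(z)-z$.

**The measure $\zeta$.** Let $\mathcal E_0\subset\mathcal E$ consist of the Schwartz functions with compact spectrum in $(-1,1)$. Let $\beta_0\ge\beta$ be the distance from $2\kappa$ to $\mathcal E_0$. The Hahn–Banach theorem in $C_0(\mathbb R)$ gives a measure $\zeta$ of norm 1 that annihilates $\mathcal E_0$ and has $\int2\kappa\,d\zeta=\beta_0$. Its even part has the same properties, so we take $\zeta$ even. We have $\hat\zeta=0$ on $[-1,1]$.

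Fix $h_0\in\mathcal E_0$ with $h_0(0)=1$. Each $h\in\mathcal E$ is the bounded pointwise limit of $h(su)h_0((1-s)u)\in\mathcal E_0$ as $s\uparrow1$. So $\zeta$ annihilates $\mathcal E$, and $\beta_0=\int(|u|-G)\,d\zeta\le\beta$. Equality holds, which forces $||u|-G(u)|=\beta$ on the support of $\zeta$. Nonzero points of the support are therefore critical points of $|u|-G(u)$. We conclude that
$$(|u|-G(u))\,d\zeta=\beta\,d|\zeta|,\qquad uG'(u)=|u|\ \text{ on }\operatorname{supp}\zeta.\tag{7}$$

**Part (b).** The function $V=\kappa*\zeta$ is continuous and integrable. It satisfies $V''=\zeta$ and $2V(0)=\beta$. For $h(u)=y\psi(|u|/y)$ we have $h''=2\psi'(0)\delta_0+y^{-1}\psi''(|u|/y)$. Integrate by parts twice, which is justified by cutting off and mollifying $h$. We get
$$\int h\,d\zeta=\beta\psi'(0)+\frac1y\int\psi''(|u|/y)V(u)\,du .$$

**Part (a).** We first prove the tail bound
$$T(y):=\int\frac{u^2}{u^2+y^2}\,d|\zeta|(u)\lesssim\frac1y.\tag{8}$$
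Let $q_y(u)=y^2/(u^2+y^2)$ and $v(y)=\int q_y\,d\zeta$. Then $v(y)=\frac y2\int_{|\xi|>1}e^{-y|\xi|}\hat\zeta(\xi)\,d\xi$, so $|v(y)|\le e^{-y}$.

For $h=G$ and for $h(z)=zG'(z)$, the function $(h(z)-h(iy))/(z^2+y^2)$ belongs to $\mathcal E$. Indeed, $h$ is even and grows at most linearly on $\mathbb R$. Hence $\int hq_y\,d\zeta=h(iy)v(y)$.

Part (b) with $\psi(s)=s/(1+s^2)$ gives $\int|u|q_y\,d\zeta=\beta+O(1/y)$. Writing $g(y)=G(iy)$ and using (7), we obtain
$$y\,g'(y)v(y)=\beta+O(1/y),\qquad g(y)v(y)=\beta T(y)+O(1/y).\tag{9}$$
The first identity shows that $|g'(y)|\gtrsim e^y/y$ for large $y$. We also know that $|g(y)|\lesssim e^y$.

If $|g'|\le|g|/2$ held throughout $[Y,2Y]$, Grönwall's inequality would give $|g'(2Y)|\lesssim e^{3Y/2}$. This is impossible for large $Y$. So some $y\in[Y,2Y]$ has $|g(y)|\le2|g'(y)|$. At that point, (9) gives $T(y)\lesssim1/y$. Since $T$ is nonincreasing and at most 1, (8) follows.

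For $0<s\le1$, we have $\hat\zeta(1)=\hat\zeta(1-s)=0$. Therefore
$$|\hat\zeta(1+s)|=|\hat\zeta(1+s)-2\hat\zeta(1)+\hat\zeta(1-s)|\le\int\min\{4,s^2u^2\}\,d|\zeta|\le5T(1/s)\lesssim s .$$
For $s>1$, use $|\hat\zeta|\le1$. ∎

### B.2 The separating pairs

Define
$$R(\omega)=\frac{e^{-\Phi_d(\omega)}}{\sqrt d\,\omega\,\ell^{5/4}},\qquad A(\omega)=\sqrt d\,\ell^{1/4}e^{\Phi_d(\omega)},\qquad\text{so that}\quad R(\omega)A(\omega)=\frac1{\omega\ell}.$$
Theorem 1 states that $D_d(\varepsilon)\asymp R(\beta/\varepsilon)$. Since $0\le\Phi_d'(\omega)\le\pi/(4L)$,
$$\omega'\asymp\omega\ \text{ and }\ |\omega'-\omega|\lesssim L\quad\Longrightarrow\quad|\Phi_d(\omega')-\Phi_d(\omega)|\lesssim1.\tag{10}$$
Such a shift changes $R$ and $A$ only by constant factors.

**Lemma 4.** *Let $\omega\ge1$ and $m_k=\int P_k(x_d)\,d(\mu_\omega-\nu_\omega)$. Then $d_{\mathcal F_2}(\mu_\omega,\nu_\omega)\lesssim R(\omega)$. If $d\ge5$, then also $\sup_k|m_k|\lesssim\omega\ell^{-2}e^{-\Phi_d(\omega)}$.*

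*Proof.* The transform $\hat\zeta_\omega(\xi)=2\hat\zeta(\xi/\omega)$ is real and even. It vanishes on $[-\omega,\omega]$, and elsewhere its modulus is $\lesssim(|\xi|-\omega)/|\xi|$. For $j,k\ge0$, put
$$M_k^{(j)}=\frac1{2\pi}\int\hat\varphi_k(\xi)\,(i\xi)^{-j}\,\hat\zeta_\omega(\xi)\,d\xi .$$

We have $M_k^{(1)}=m_k$. For odd $k$, both vanish by parity. For even $k$, the function $P_k\circ\tanh-1$ is Schwartz and $\zeta_\omega$ has mass zero, so this is Fourier inversion. By (5),
$$c_kM_k^{(j)}=M_{k-1}^{(j+1)}-M_{k+1}^{(j+1)}\quad(k\geq1),\qquad M_0^{(j)}=0.\tag{11}$$

Let $B=L^3/(\omega^4w(\omega))$. Lemma 3(a) gives $B\asymp\omega\ell^{-4}e^{-2\Phi_d(\omega)}$. Bessel's inequality for the basis in Lemma 2, followed by Lemma 3(b), yields
$$\sum_{k\ge1}c_k|M_k^{(j)}|^2\le\frac1\pi\int\frac{|\hat\zeta_\omega|^2}{\xi^{2j}w}\,d\xi\lesssim\omega^{2-2j}B.\tag{12}$$
This holds for $j=1,3$, and also for $j=0$ when $d\ge5$.

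Applying (11) twice gives, for $k\ge2$,
$$|m_k|\lesssim k^2\big(|M^{(3)}_{k-2}|+|M^{(3)}_k|+|M^{(3)}_{k+2}|\big).$$
Hence (12) implies
$$\sum_{k\ge2}c_k\big(1+(\omega/k)^4\big)m_k^2\lesssim B .$$
Moreover, $(\Lambda/\Lambda_k)^{3/2}\lesssim\max\{1,\omega/k\}^3\le1+(\omega/k)^4$. By Lemma 1,
$$d^2_{\mathcal F_2}(\mu_\omega,\nu_\omega)=\sum_{k\ge2\text{ even}}b_km_k^2\lesssim\sqrt d\,\Lambda^{-3/2}B\asymp R(\omega)^2 .$$

Finally, let $d\ge5$. Telescope from $m_0=0$ and use (11), Cauchy–Schwarz and (12):
$$\sup_km_k^2\le\sum_{k\text{ odd}}|m_{k+1}^2-m_{k-1}^2|=\sum_{k\text{ odd}}c_k|M_k^{(0)}|\,|m_{k-1}+m_{k+1}|\lesssim(\omega^2B)^{1/2}B^{1/2}=\omega B.$$
This is the second claim. ∎

**Lemma 5.** *There is an absolute $\omega_0$ with the following property. For each $\omega\ge\omega_0$, some pair $(\mu,\nu)=(\mu_{\omega'},\nu_{\omega'})$ satisfies the bounds of Lemma 4 as stated for $\omega$, and*
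$$\int\sigma(x_d)\,d(\mu-\nu)\ge\frac\beta\omega+\frac c{\omega\ell}.$$

*Proof.* By evenness and Proposition 1(b) with $\psi=\tanh$, there is an absolute $C_0$ such that
$$\int\sigma(x_d)\,d(\mu_{\omega'}-\nu_{\omega'})=\int\tanh(|u|/\omega')\,d\zeta(u)\ge\frac\beta{\omega'}-\frac{C_0}{\omega'^2}.$$
Take $\omega'=\omega-2C_0/\beta-L/4$. For large $\omega$ we have $L\le\omega/2$ and $\omega'\ge\omega/2\ge1$. The right-hand side then exceeds $\beta/\omega$ by at least
$$\frac{\beta(\omega-\omega')-2C_0}{\omega\omega'}\ge\frac{\beta L}{4\omega^2}=\frac\beta{4\omega\ell}.$$
Apply Lemma 4 at $\omega'$ and use (10). ∎

### B.3 Approximating a neuron

**Lemma 6.** *For $d\ge5$ and $\omega\ge4$, there is $f\in\mathcal F_2$ with*
$$2\|f-\sigma_{e_d}\|_\infty\le(\beta+C\ell^{-2})/\omega,\qquad\|f\|_{\mathcal F_2}\lesssim A(\omega).$$

*Proof.* Here $\ell\ge4$, so $1/\omega\le1/(4L)$.

**Construction.** Put
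$$\chi(z)=e^{-L^2z^2},\qquad Q(z)=\frac\omega Z\Big(\frac{\sin(\omega z/4)}{\omega z/4}\Big)^4\chi(z),\qquad S(z)=2\int_0^zQ .$$
The constant $Z\asymp1$ is chosen so that $\int_{\mathbb R}Q=1$. With $G_\omega(z)=G(\omega z)/\omega$, define
$$F(z)=\chi(z)\,G_\omega(z)\,\frac{\tanh z}z+(1-\chi(z))\,S(z)\tanh z .$$
This function is even, real on $\mathbb R$, and holomorphic for $|\operatorname{Im}z|<\pi/2$. We have $F=\tanh+E$, where
$$E(z)=\chi(z)\,(G_\omega(z)-z)\,\frac{\tanh z}z+(1-\chi(z))(S(z)-1)\tanh z .$$

Consider $z=u+iy$ with $u\ge-1/\omega$ and $|y|\le5/(4L)$. In this region $|\tanh z|\lesssim|z|$, $|\chi(z)|\lesssim e^{-L^2u^2}$, and
$$|Q(z)|\lesssim\omega(1+\omega|z|)^{-4}e^{\omega|y|-L^2u^2}.$$
Since $1-S(z)=2\int_0^\infty Q(z+s)\,ds$, it follows that
$$|1-S(z)|\lesssim(1+\omega|z|)^{-3}e^{\omega|y|-L^2u^2}.$$
Proposition 1 gives $|G_\omega(z)-z|\lesssim e^{\omega|y|}/\omega$. Thus, throughout the region,
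$$|E(z)|\lesssim\omega^{-1}e^{\omega|y|-L^2u^2}.\tag{13}$$

For real $u>0$, the first term of $E$ has modulus at most $\beta/\omega$. The second has modulus $\lesssim L^2u^2\cdot(\omega u)^{-3}\cdot u=1/(\omega\ell^2)$. By evenness,
$$\sup_{u\in\mathbb R}\big|F(u)-|\tanh u|\big|\le(\beta+C\ell^{-2})/\omega.\tag{14}$$

**Fourier bounds.** In the coordinate $t=\tanh z$, the operator $\mathcal L$ becomes
$$\mathcal L=\cosh^2z\;\partial_z^2-(d-3)\sinh z\cosh z\;\partial_z,\qquad\text{and}\qquad\mathcal L\tanh=-n\tanh .$$
Apply Cauchy's estimates to (13) on discs of radius $1/\omega$. For $u\ge0$, $|y|\le1/L$ and $j\le4$, this gives
$$|E^{(j)}(z)|\lesssim\omega^{j-1}e^{\omega|y|-L^2u^2/2}.$$
The factors $e^{2u}$ coming from the coefficients of $\mathcal L$ are absorbed by the Gaussian, because $L\ge1$. So each of the even functions $W=F$ and $W=\Lambda^{-1}\mathcal LF$ satisfies
$$|W^{(j)}(u+iy)|\lesssim e^{-2|u|}+\omega^{j-1}e^{\omega|y|-L^2u^2/4},\qquad j=1,2,\quad u\in\mathbb R,\quad|y|\le1/L .$$
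In particular, $\|W'\|_{L^1(\mathbb R)}\lesssim1$ and $\int|W''(u+iy)|\,du\lesssim\ell\,e^{\omega|y|}$.

We use the first bound for $|\xi|\le1$ and the second with $y=0$ for $1\le|\xi|\le\omega$. For $|\xi|>\omega$, we shift the Fourier integral of $W''$ to the line $y=-\operatorname{sign}(\xi)/L$. Together these give
$$|\widehat{W'}(\xi)|\lesssim\frac{\ell}{1+|\xi|}\,e^{-(|\xi|-\omega)_+/L}.$$
By Lemma 3(c),
$$\|W'\|_H^2\lesssim w(\omega)/L.\tag{15}$$

**The $\mathcal F_2$ norm.** Let $g(t)=F(\operatorname{artanh}t)$, with Legendre coefficients $a_k$. It is even and extends continuously to $[-1,1]$. The bounds on $E^{(j)}$ show that $g'$ and $\mathcal Lg$ are bounded. Integration by parts then shows that $\mathcal Lg$ has coefficients $-\Lambda_ka_k$. Lemma 2 and (15) give
$$\sum_{k\ge1}\Big(1+\frac{\Lambda_k^2}{\Lambda^2}\Big)\frac{a_k^2}{c_k}\lesssim\frac{w(\omega)}L .$$
Using $s^{3/2}\le1+s^2$, Lemma 1(c) and Lemma 3(a), we conclude that
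$$\sum_{k\ge2\text{ even}}\frac{a_k^2}{b_k}\lesssim\frac{\Lambda^{3/2}}{\sqrt d}\,\frac{w(\omega)}L\asymp A(\omega)^2 .$$

Take $f(x)=(x_d+g(x_d))/2$. Degrees 0 and 1 contribute $O(d)$ to the sum in Lemma 1(b), so $\|f\|_{\mathcal F_2}\lesssim A(\omega)$. The error bound is (14), because $\sigma(t)=(t+|t|)/2$. ∎

**Lemma 7.** *For $d\ge5$, $\omega\ge\beta$ and any $\theta$, there is $f\in\mathcal F_2$ with*
$$2\|f-\sigma_\theta\|_\infty\le\frac\beta\omega-\frac c{\omega\ell},\qquad\|f\|_{\mathcal F_2}\lesssim A(\omega).$$

*Proof.* By rotation invariance we may take $\theta=e_d$. Apply Lemma 6 at $\omega'=\omega+C_1L=\omega(1+C_1/\ell)$, where $C_1\ge4$ is absolute. Since $\min\{\omega',n\}\ge\ell\ge\beta$, a sufficiently large $C_1$ gives
$$\frac\beta\omega-2\|f-\sigma_\theta\|_\infty\ge\frac\beta\omega-\frac{\beta+C\ell^{-2}}{\omega'}=\frac{\beta C_1-C/\ell}{\omega(\ell+C_1)}\gtrsim\frac1{\omega\ell}.$$
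The norm bound follows from (10). ∎

### B.4 The separation theorem and the comparison

*Proof of Theorem 1.* Put $\omega=\beta/\varepsilon\ge\beta$.

**Upper bound.** If $\omega\ge\omega_0$, use the pair from Lemma 5. Otherwise $R(\omega)\asymp d^{-1/2}$, because $0\le\Phi_d(\omega)\le\pi\omega/4$. In that case take $(\mu,\nu)=(\delta_{e_d},\delta_{-e_d})$. Then $\int\sigma_\theta\,d(\mu-\nu)=\theta_d$, so $d_{\mathcal F_1}=1$ and $d_{\mathcal F_2}=d^{-1/2}$.

**Lower bound.** Let $\mu,\nu$ be any pair with $|\int\sigma_\theta\,d(\mu-\nu)|\ge\varepsilon$ for some $\theta$. If $d\ge5$, insert the function from Lemma 7 into (1). This gives
$$d_{\mathcal F_2}(\mu,\nu)\gtrsim\frac1{\omega\ell\,A(\omega)}=R(\omega).$$

If $d\in\{3,4\}$, then $R(\omega)\asymp\varepsilon^{(d+1)/2}$. The map $\theta\mapsto\int\sigma_\theta\,d(\mu-\nu)$ is 2-Lipschitz, so its modulus is at least $\varepsilon/2$ on a cap of radius $\varepsilon/4$. The cap has measure $\gtrsim\varepsilon^{d-1}$. Hence $d_{\mathcal F_2}(\mu,\nu)\gtrsim\varepsilon^{(d+1)/2}$. ∎

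*Proof of Proposition 2.* Theorem 2 of Domingo-Enrich and Mroueh (2021) states that the Legendre pair has $d_{\mathcal F_1}=2|\lambda_k|/\int|P_k|\rho$. By (3), this vanishes for odd $k\ge3$. For even $k$, it suffices by (3) to prove $\int|P_k|\rho\gtrsim|P_k(0)|$.

Put $\gamma=(d-2)/2$, $q=\Lambda_k+\gamma\ge d$ and $Y(s)=(\cos s)^\gamma P_k(\sin s)/P_k(0)$. Then
$$Y''+qY=\gamma(\gamma-1)\tan^2s\;Y,\qquad Y(0)=1,\quad Y'(0)=0.$$
Let $s_0=c/\sqrt d$. On $[0,s_0]$, variation of constants gives
$$|Y(s)-\cos(\sqrt q\,s)|\lesssim q^{-1/2}d^2s_0^3\max_{[0,s_0]}|Y|\le c^3\max_{[0,s_0]}|Y| .$$
The mean of $|\cos|$ over any interval starting at 0 is bounded below by a positive absolute constant. So for small enough $c$ we have $\int_0^{s_0}|Y|\gtrsim s_0$. Since $(\cos s)^\gamma\asymp1$ on $[0,s_0]$,
$$\int|P_k|\rho\ge\rho_0|P_k(0)|\int_0^{s_0}|Y(s)|(\cos s)^\gamma\,ds\gtrsim|P_k(0)|.\qquad∎$$

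## C Proofs of Sections 5 and 6

*Proof of Theorem 2.* Put $\omega=\beta/\varepsilon$ and take the pair used for the upper bound in Theorem 1. It satisfies
$$\sup_k|m_k|\lesssim\omega\ell^{-2}e^{-\Phi_d(\omega)}.$$
For $\omega\ge\omega_0$ this is part of Lemma 5. For $\omega<\omega_0$ it follows from $|m_k|\le2$.

The kernel $\bar K(x,y)=\mathbb E\,K(Ux,Uy)$ is continuous, positive semidefinite and rotation invariant. By Schoenberg's (1942) theorem, it equals $\sum\alpha_kP_k(\langle x,y\rangle)$ with $\alpha_k\ge0$ and $\sum\alpha_k=\bar K(x,x)=\operatorname{tr}K$. Lemma 1(a) gives
$$\mathbb E\,\mathrm{MMD}_K^2(U_\#\mu,U_\#\nu)=\sum_k\alpha_km_k^2\le\operatorname{tr}K\cdot\sup_km_k^2.\qquad∎$$

*Proof of Theorem 3.* Put $\omega=\beta/(2\eta)$, and choose $\eta_0$ so that $\omega\ge\max\{\omega_0,1\}$. The claim is that the infimum is $\asymp A(\omega)$.

Lemma 7 gives the upper bound. For the lower bound, take $\theta=e_d$ and suppose that $\|f-\sigma_\theta\|_\infty\le\eta$. Inserting the pair from Lemma 5 into (1) yields $1/(\omega\ell)\lesssim\|f\|_{\mathcal F_2}R(\omega)$. Hence $\|f\|_{\mathcal F_2}\gtrsim A(\omega)$. ∎
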